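# The Hardest Set of Linear Classifiers to Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a learner can gain by randomizing over $n$ linear classifiers, each of which can be fooled by noise of $\ell_2$ norm $\rho$. We show that an adversary with budget $\varepsilon\ge\rho$ always has a randomized attack that fools every classifier with probability more than
$$\frac{\varepsilon^2}{\varepsilon^2+(n-1)\rho^2}-\frac2n,$$
provided the first term is below an absolute constant. The bound holds in every dimension and for any number of classes. It is tight up to $2/n$, because classifiers arranged as a regular simplex hold the adversary to at most the first term. Against a learner who mixes uniformly, the simplex is exactly optimal. The proof constructs a polynomial-time oracle that fixes the noise one direction at a time, and Multiplicative Weights turns this oracle into a randomized attack.

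## 1 Introduction

A perturbation that fools one classifier may leave another unaffected, so a learner can defend herself by choosing a classifier at random. Perdomo and Singer [10] model this as a zero-sum game and show how to compute its equilibrium for a given set of classifiers.

In their experiments, they choose the noise budget by looking at the margins of the individual models. Their premise is that a budget above the largest margin suffices to fool all models at once. This fails in general, since the regions in which different models err can be disjoint. It leaves a basic question: *what does a budget above every margin guarantee?* Equivalently, which set of $n$ linear classifiers with margins at most $\rho$ is hardest to attack?

For arbitrary classifiers the guarantee is $1/n$, however large the budget. For linear classifiers it grows with the budget. We determine it up to $2/n$, from the point where it equals $1/n$ until it reaches a positive constant.

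**Contributions.**

- We show that in this range the regular simplex minimizes the value of the game up to $2/n$. It exactly minimizes the loss of a learner who mixes uniformly (Section 2).
- We prove these bounds by designing an oracle that does essentially as well against any mixture as the best attack does against the simplex (Section 3).
- We obtain a polynomial-time randomized attack, and show that the restriction on the budget cannot be removed (Section 4).

**Related Work.** Pinot et al. [11] and Meunier et al. [8] study the benefits and equilibria of randomized defenses. Dbouk and Shanbhag [4] prove a tight bound on the risk of a mixture in terms of the risks of its members. At a single point where every member is vulnerable, their bound is $1/n$. For binary linear models, the attack of [3] increases the loss whenever this is possible, and the attack of [6] fools an inclusion-maximal set of models. Neither guarantees a number of fooled models that grows with the budget.

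For uniform mixtures, our question concerns multiple packings of spherical caps [2]. Fooling two classifiers corresponds to Rankin's simplex bound [12]. For a fixed multiplicity $L$, Alon, Bukh and Polyanskiy [1] show that the optimal radius approaches its limit at a rate between $n^{-1}$ and $n^{-2L/(L^2-L+2)}$. A constant value for the game requires $L$ proportional to $n$, as well as arbitrary weights on the caps, and we handle both. Mulgund's resolution of the weak simplex conjecture [9] concerns a different extremal property of the simplex, namely the Gaussian measure of a union of halfspaces.

Our proof uses Rankin's idea of expanding the squared norm of a weighted sum of normals. Fixing constraints one at a time and continuing in the orthogonal complement is familiar from discrepancy theory [7].

## 2 Margins Alone Bound the Value of the Game

Fix a point $(x,y)$ and a set $\mathcal C=\{c_1,\dots,c_n\}$ of linear classifiers. A vector $v$ *fools* $c_i$ if some wrong label scores at least as high as $y$ at $x+v$. Thus ties count as errors, as they do for the reverse hinge loss of [10]. The *margin* of $c_i$ is the least norm of a vector that fools it. All norms are Euclidean.

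Let $M(\mathbf p,v)$ be the probability that $v$ fools a classifier drawn from $\mathbf p$, and extend $M$ to randomized attacks $\mathbf q$ by taking expectations. There are finitely many patterns of errors, so the minimax theorem gives
$$\lambda(\mathcal C,\varepsilon)=\max_{\mathbf q}\min_i M(c_i,\mathbf q)=\min_{\mathbf p}\max_{\|v\|\le\varepsilon}M(\mathbf p,v),$$
where $\mathbf q$ is supported on the ball of radius $\varepsilon$. For $\varepsilon\ge\rho>0$, define
$$L=\frac{n\varepsilon^2}{\varepsilon^2+(n-1)\rho^2},\qquad\text{so that}\qquad \varepsilon^2=\rho^2\,\frac{L(n-1)}{n-L}.\tag{1}$$

**The simplex.** Take $n\ge2$ unit vectors $u_i$ with pairwise inner products $-1/(n-1)$. Let $c_i$ be the binary classifier that is fooled exactly when $\langle u_i,v\rangle\ge\rho$.

**Lemma 1.** *The largest number of these classifiers that can be fooled with budget $\varepsilon$ is $\lfloor L\rfloor$. The value of the game is $\lfloor L\rfloor/n$.*

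*Proof.* The $u_i$ sum to zero, so no vector fools all $n$ classifiers. The sum $w$ of any $\ell<n$ of them has $\|w\|^2=\ell(n-\ell)/(n-1)$. Fooling these $\ell$ classifiers requires $\langle w,v\rangle\ge\ell\rho$, and hence $\|v\|^2\ge\rho^2\ell(n-1)/(n-\ell)$. A multiple of $w$ attains this bound and fools all $\ell$. By symmetry, uniform strategies are optimal for both players. ∎

**No set does substantially better.** There is an absolute constant $\alpha_0>0$ for which the following two theorems hold.

**Theorem 1.** *Let $\mathcal C$ consist of $n$ linear classifiers with margins at most $\rho$, and suppose $L\le\alpha_0n$. For every distribution $\mathbf p$ there is a vector $v$ with $\|v\|\le\varepsilon$ and $M(\mathbf p,v)>(L-2)/n$. Consequently, taking the infimum over all such sets in all dimensions,*
$$\frac{L-2}{n}\le\inf_{\mathcal C}\lambda(\mathcal C,\varepsilon)\le\frac{\lfloor L\rfloor}{n}.$$

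**Theorem 2.** *Under the same assumptions, some $v$ with $\|v\|\le\varepsilon$ fools at least $\lfloor L\rfloor$ classifiers.*

Geometrically, Theorem 2 says that for every integer $1\le L\le\alpha_0n$, any $n$ unit vectors include $L$ that lie in a spherical cap of angular radius $\arccos\sqrt{(n-L)/(L(n-1))}$. By Lemma 1 this radius is optimal.

It is easy to fool the *average* of $L$ classifiers with this budget, because the sum of $L$ randomly chosen normals has expected squared norm at least $L(n-L)/(n-1)$. As Perdomo and Singer emphasize, fooling an average need not fool its members. The theorems show that, in the worst case, fooling the members costs no more.

## 3 Designing an Oracle by Pivoting

The vectors that fool a linear classifier form a union of closed halfspaces. If the margin is at most $\rho$, this union contains $\{v:\langle u,v\rangle\ge\rho\}$ for some unit vector $u$. It therefore suffices to satisfy linear constraints.

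**Systems and pivots.** A *system* consists of $m$ constraints $\langle u_j,v\rangle\ge d_j$, with unit normals $u_j$, distances $d_j\in[-\infty,\infty]$ and weights $p_j\in[0,4]$.

To *pivot* on constraint $i$ with a jump $t\ge d_i$, we commit to $v=tu_i+v'$ with $v'\perp u_i$. This satisfies constraint $i$ and spends $t^2$ of the squared budget. The other constraints form a system in $v'$. If $s=\langle u_i,u_j\rangle$, the new distance of constraint $j$ is $D(d_j,t,s)$, where
$$D(d,t,s)=\frac{d-ts}{\sqrt{1-s^2}}.$$
For $|s|=1$, we set $D=-\infty$ if $d\le ts$ and $D=+\infty$ otherwise. Constraints at infinite distance receive arbitrary normals. We may add unused dimensions whenever convenient, since they can be projected away afterwards.

**The potential.** We fix constants in the following order: a large $\beta$, a small $\delta\le1/\beta$, and a small $\alpha_0$. Define
$$f(d)=e^{\beta\psi(d)},\qquad \psi(d)=\begin{cases}1-d,&d\ge-3,\\ 7+9/d,&d\le-3.\end{cases}$$
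The function $f$ decreases from $f(-\infty)=e^{7\beta}$ to $f(\infty)=0$. With $\gamma_m=\frac\beta2\sqrt{m/(m-1)}$, put
$$\omega_m(p)=\begin{cases}\big(1+\gamma_m(p-1)\big)_+,&p<2,\\ 1+\gamma_mp,&p\ge2,\end{cases}\qquad F_m(d,p)=\max\{\omega_m(p)f(d),\,e^{-4}\}.$$
A constraint is *active* if $F_m(d,p)>e^{-4}$. Let
$$t_0=1-\frac{10}\beta,\qquad t_1=1+\frac{2\log\beta}\beta,\qquad t(d)=\max\{d,t_0\}.$$
Since $\omega_m\le3\beta$, every active constraint has $d\le t_1$. It also has $p\ge1-2/\beta$.

**The invariant.** We track the weight $k$ still to be collected and a scale $r$. These determine a squared budget and a reference distance:
$$B(m,k,r)=e^{2(r-1)}\frac{k(m-k)}m,\qquad \theta(m,k,r)=\frac{r(m-k)}{\sqrt{m(m-1)}}.$$
At $r=1$, the budget $B$ is the cost of fooling $k$ members of a simplex with margin $\theta$. Set $\bar r=1+3/\beta$. A system is *good for $(k,r)$* if
$$2\le k\le\alpha_0m,\qquad \tfrac12\le r\le\bar r,\qquad \frac1m\sum_jF_m(d_j,p_j)\ge f(\theta).\tag{2}$$
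Since $f(\theta)\ge f(r)\ge e^{-3}$ and $F_m$ is bounded, a constant fraction of the constraints in a good system are active.

After a pivot with weight $p$ and jump $t$, we update the parameters to
$$k'=k-p,\qquad r'=\min\{\tilde r,\bar r\},\qquad\text{where } B(m-1,k',\tilde r)=B(m,k,r)-t^2.\tag{3}$$

**Proposition 1.** *If a system is good for $(k,r)$, some $v$ with $\|v\|^2\le B(m,k,r)$ satisfies constraints of total weight more than $k-2$. If all weights are $1$ and $k$ is an integer, some such $v$ satisfies at least $k$ constraints.*

The proof rests on three lemmas about a system that is good for $(k,r)$. They are proved in the Appendix.

**Lemma 2.** *Suppose $|r-1|\le\delta$ and every active constraint has weight at most $k-2$. Then there are an active constraint $i$ and a jump $t\in\{t(d_i),\pm t_0,\pm t_1\}$, with $t\ge d_i$, whose pivot leaves a system that is good for $(k',r')$.*

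**Lemma 3.** *Proposition 1 holds when $|r-1|>\delta$.*

**Lemma 4.** *If $|r-1|\le\delta$, $k=2$ and all weights are $1$, then two constraints can be satisfied within the budget.*

Lemma 2 is the main step. A pivot helps the constraints that are positively correlated with it and hurts those that are negatively correlated. When we average over pivots with suitable weights, these first-order effects add up to a squared norm. The convexity of $f$ pays for the dimension that the pivot removes. What remains is an inequality about two constraints at a time, and it is tight at the simplex.

*Proof of Proposition 1.* We use induction on $m$. By Lemma 3, we may assume $|r-1|\le\delta$.

Suppose an active constraint $i$ has weight more than $k-2$. Since $t_1^2\le B$, the vector $t_1u_i$ proves the first claim. For unit weights and integer $k$, this case forces $k=2$, and Lemma 4 proves the second claim.

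Otherwise, make the pivot of Lemma 2 and apply the induction hypothesis. The pivot collects weight $k-k'$, and (3) keeps the total squared norm at most $B$. ∎

*Proof of Theorems 1 and 2.* Both are immediate if $L<2$, so assume $L\ge2$.

For Theorem 1, give the halfspace of $c_i$ the weight $n\mathbf p[i]$. Split each constraint of weight above $4$ into identical copies with weights in $[2,4]$. We obtain $m\ge n$ constraints of total weight $n$. At most $n$ of them have weight below $2$, so
$$\sum_j\big(\omega_m(p_j)-1\big)\ge\gamma_m\Big(\sum_jp_j-n\Big)=0.$$
Rescale the space so that $\rho=\theta(m,L,1)$. The system is then good for $(L,1)$, and
$$B(m,L,1)=\rho^2\frac{L(m-1)}{m-L}\le\rho^2\frac{L(n-1)}{n-L}=\varepsilon^2.$$
Proposition 1 gives weight more than $L-2$. The upper bound is Lemma 1.

For Theorem 2, use the same argument with unit weights and $k=\lfloor L\rfloor$. ∎

## 4 Computing the Attack Efficiently

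The exact oracle of [10] searches exponentially many regions. The proof above gives the following procedure, which attains the worst-case guarantee without that search.

> **Algorithm 1: Pivoting oracle.** Starting from a good system, repeat:
>
> 1. If $|r-1|>\delta$, finish with the procedure of Appendix D.
> 2. If an active constraint has weight above $k-2$, satisfy it and stop. For unit weights and $k=2$, try all pairs instead.
> 3. Otherwise, try the pivots listed in Lemma 2 and perform one that preserves (2).

**Corollary 1.** *The vectors in Theorems 1 and 2 can be found with polynomially many real operations, counting square roots, exponentials and logarithms as single operations. So can a randomized attack that fools every classifier with probability at least $(L-3)/n$.*

*Proof.* There are $O(n)$ constraints. Each round removes one of them and tests $O(n)$ pivots. The finishing steps also take polynomial time.

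Suppose an oracle achieves payoff at least $a$ against every $\mathbf p$. Then $O(\xi^{-2}\log n)$ rounds of Multiplicative Weights produce a distribution with payoff at least $a-\xi$ against every classifier [5]. Take $\xi=1/n$. ∎

**Some restriction on the budget is necessary.** Take $b$ mutually orthogonal planes. In each, place $20$ classifiers of margin $\rho$ whose normals form a regular $20$-gon, so that $n=20b$. A vector fools at most ten classifiers in each plane. Fooling ten costs $\rho^2/\sin^2(\pi/20)>40\rho^2$ of the squared budget.

If $L\le n/2$, then $\varepsilon^2\le n\rho^2$, so the adversary can afford this in at most half of the planes. The value is then at most $0.475$. Hence Theorem 1 cannot hold with $\alpha_0>0.475$. The constant supplied by our proof is very small, and we do not determine the best one.

# Supplementary Material

**Guide to the Appendix**

- Appendix A bounds the effect of a pivot on one other constraint.
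- Appendix B compares the weight that a pivot collects with the budget that it spends.
- Appendix C proves Lemma 2.
- Appendices D and E prove Lemmas 3 and 4.

We write $c$ and $C$ for positive constants that may change from line to line. In Appendices A and B, these and all implied constants are absolute, and $\beta$ is any sufficiently large number. In particular, $0.99\le t_0\le t_1\le1.01$. From Appendix C onwards, constants may depend on $\beta$, and in Appendix D also on $\delta$. They never depend on $m$, $k$ or the system.

## A The Effect of a Pivot on Other Constraints

Let $g(d,t,s)=f(D(d,t,s))/f(d)$. Note that $g(d,-t,s)=g(d,t,-s)$.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that the following hold for $t\in[t_0,t_1]$ and $s\in[-1,1]$.*

*(a) If $d\le-3$, then $g(d,t,s)+g(d,t,-s)\ge2$.*

*(b) If $-3\le d\le t_1$ and $s\le\frac12$, then $g(d,t,s)\ge1+\beta ts+s^2$.*

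*(c) If $-3\le d\le t$ and $s\ge\frac12$, then $g(d,t,s)\ge e^{c_0\beta}$.*

*Proof.* (a) The case $d=-\infty$ is trivial, so let $d$ be finite. We have $D<0$, and $\psi(D)\ge7+9/D$ holds for every $D<0$. Using $\sqrt{1-s^2}\le1-t^2s^2/d^2$, we get
$$\psi(D)\ge7-\frac{9\sqrt{1-s^2}}{|d|+ts}\ge7-\frac{9(|d|-ts)}{d^2}=\psi(d)+\frac{9ts}{d^2}.$$
The claim follows from $e^X+e^{-X}\ge2$.

(c) For $s<1$, the difference $D-d$ increases with $d$. Hence
$$D-d\le t\Big(\sqrt{\tfrac{1-s}{1+s}}-1\Big)\le-0.4.$$
For $s=1$ we have $D=-\infty$. Since $\psi$ is decreasing and $\psi'\le-\frac12$ on $[-4,\infty)$, we may take $c_0=0.2$.

(b) If $s\le-2/\beta$, the right-hand side is negative.

The derivative $\psi'$ is Lipschitz and $\psi'(d)=-1$. Thus $\psi(D)-\psi(d)\ge ts-Cs^2$ for $|s|\le\frac12$. Fix an absolute $s_1\in(0,\frac12)$ with $Cs_1\le0.4$. For $-2/\beta\le s\le s_1$, the number $X=\beta(ts-Cs^2)$ satisfies $X\ge-3$ and $|X|\ge\beta|s|/2$. Therefore
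$$g\ge e^X\ge1+X+X^2/5\ge1+\beta ts+(\beta^2/20-C\beta)s^2,$$
which suffices for large $\beta$.

For $s_1\le s\le\frac12$, we have $D\le d+1.01s^2-ts\le d-s_1/3$. Then $g\ge e^{c\beta}$, which also suffices. ∎

We use two consequences. First, for $d,d'\in[-3,t_1]$,
$$\Gamma(d,d',s):=\frac12\left[\frac{g(d',t(d),s)-1}{t(d)}+\frac{g(d,t(d'),s)-1}{t(d')}\right]-\beta s\ \ge\ \frac{s^2}2.\tag{4}$$
For $s\le\frac12$ this follows from (b). For $s>\frac12$, assume by symmetry that $d\le d'$. The first fraction is at least $-2$, and the second is exponentially large in $\beta$ by (c).

Near $(1,1,0)$, the function $\Gamma$ is smooth, and both $\Gamma$ and $\partial_s\Gamma$ vanish at $s=0$. It is therefore $s^2$ times a smooth function there.

Second, let $\tau$ be a random jump with a uniformly random sign. Let $|\tau|=t_1$ with probability $2e^{-c_0\beta}$, and $|\tau|=t_0$ otherwise. Then
$$\mathbb E\,g(d,\tau,s)\ge1\qquad\text{for all }d\le t_1\text{ and }s\in[-1,1].\tag{5}$$
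For $d\le-3$, use (a). For $d>-3$, use (b) if $|s|\le\frac12$, and use (c) with $t=t_1$ otherwise.

## B The Cost of a Pivot

This appendix treats the update (3) in the limit $m\to\infty$. Let $\omega_\infty$ be the function $\omega_m$ with $\gamma_m$ replaced by $\beta/2$. Assume
$$k\ge2.9,\qquad|r-1|\le1/\beta,\qquad1-2/\beta\le p\le\min\{4,\,k-\tfrac32\}.$$
For $t\in[t_0,t_1]$, put $A=t^2e^{-2(r-1)}$ and
$$S_0(t,p,r)=(k-1)\left(1-\max\Big\{\Big(\frac{k-p}{k-A}\Big)^{\beta/2},\ e^{-\beta(\bar r-r)}\Big\}\right).$$

**Lemma 6.** *(a) We have $S_0(t_0,p,r)\ge1$ and $S_0(t_1,p,r)\ge-2\beta^2$.*

*(b) If $d\in[-3,t_1]$ and $z:=\omega_\infty(p)f(d)/f(r)\ge e^{-6}$, then*
$$J(d,p,r):=\frac{z\,S_0(t(d),p,r)}{t(d)}-(z-1)\ \ge\ c\big[(d-1)^2+(p-1)^2+(r-1)^2\big].$$

*Proof.* If the second term attains the maximum, then $S_0\ge1.9(1-e^{-2})>1.6$. In (b) this gives $J\ge1$, which suffices because $d$, $p$ and $r$ are bounded. We may therefore assume that the first term attains the maximum.

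Set
$$X=\frac\beta2(p-A),\qquad\chi(X)=\frac32\big(1-e^{-2X/3}\big).$$
The first term is at most $e^{-X/(k-A)}$. For every real $X$, the function $N\mapsto N(1-e^{-X/N})$ is nondecreasing on $N>0$. Since $k-A\ge\frac32$, we obtain
$$\frac{S_0}t\ge\mu\,\chi(X),\qquad\mu=\frac{k-1}{(k-A)t}=1+O(|t-1|+|r-1|).\tag{6}$$
For $t=t_0$ we have $X\ge3$, and $\chi(3)>1.29$. For $t=t_1$ we have $X\ge-3\log\beta$. This proves (a).

For (b), if $X\ge3$, then (6) again gives $J\ge1$. This covers the cases $d\le t_0$ and $p\ge2$. It remains to treat $t=d>t_0$, $p<2$ and $X<3$. Put
$$\zeta=\log z,\qquad\xi=\log\omega_\infty(p),\qquad\Delta=d-1.$$
Then $\zeta-\xi=\beta(r-d)$, and
$$X=e^\xi-1+\frac\beta2(1-A),\qquad\log A=-\frac{2(\zeta-\xi)}\beta-2\big(\Delta-\log(1+\Delta)\big).\tag{7}$$

We first bound these variables. We have $\zeta\ge-6$ and $\zeta-\xi\le11$, so $\xi\ge-17$. Since $\xi\le\log\beta$, equation (7) gives $\frac\beta2(A-1)\le2(\xi+6)_+$. Thus $X<3$ implies $e^\xi<4+2(\xi+6)_+$. It follows that $\xi$, $\zeta$ and $\beta\Delta$ are bounded by an absolute constant.

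Let $Q=\zeta^2+\xi^2+\beta\Delta^2$. Expanding $1-A$ in (7) gives
$$X=\zeta+(e^\xi-1-\xi)+\beta\big(\Delta-\log(1+\Delta)\big)+O(Q/\beta).$$
The two middle terms sum to at least $c(\xi^2+\beta\Delta^2)$. On bounded intervals, $\chi'$ lies between two positive constants, and $\chi(\zeta)\ge1-e^{-\zeta}+c\zeta^2$. For large $\beta$, it follows that
$$\chi(X)\ge1-e^{-\zeta}+cQ.$$
Also $\chi(X)=O(\sqrt Q)$ and $\mu-1=O(\sqrt{Q/\beta})$. By (6),
$$J\ge z\big(\mu\chi(X)-1+e^{-\zeta}\big)\ge z\big(cQ-O(Q/\sqrt\beta)\big)\ge cQ.$$
Each of $|d-1|$, $|p-1|$ and $|r-1|$ is $O(\sqrt Q)$, which proves (b). ∎

## C A Good Pivot Exists

We prove Lemma 2. Write $\alpha=k/m\le\alpha_0$. An active constraint exists, so $k\ge3-2/\beta$.

### C.1 Preliminaries

For a pivot on an active constraint with $t_0\le|t|\le t_1$, equation (3) reads
$$\tilde r-r=\frac12\log\frac{1-t^2/B}{1-p/k}+\frac12\log\frac{1-k/m}{1-k'/(m-1)}.$$
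The last term is $O(1/m)$, and $t^2/B=A/(k(1-\alpha))$. In particular, $r'\ge\frac12$. We also have $2\le k'\le\alpha_0(m-1)$. Only the last condition in (2) remains to be checked.

Let $\theta'=\theta(m-1,k',r')$ and $h=f(\theta')/f(\theta)=e^{-\beta(\theta'-\theta)}$. The ratios $\theta/r$ and $\theta'/r'$ are $1+O(\alpha)$, and they differ by $O(1/m)$. Consequently,
$$(k-1)(1-h)=S_0(|t|,p,r)+O(\alpha).\tag{8}$$
Near $(t,p,r)=(1,1,1)$, the cap $\bar r$ is not reached. There, (8) also holds for derivatives of order at most two, and the derivatives of $S_0$ of order at most three are bounded uniformly in $k$. This is because the functions $(k-1)\log(1-w/k)$ and $(k-1)(1-e^{-\beta w/(k-1)})$ have uniformly bounded derivatives on the relevant ranges of $w$.

Put $Z_j=F_m(d_j,p_j)/f(\theta)$, so that $\sum_jZ_j\ge m$. Let $z_j=Z_j$ for active $j$ and $z_j=0$ otherwise. Let $s_{ij}=\langle u_i,u_j\rangle$. After a pivot on $i$ with jump $t$, the new potential of constraint $j$, divided by $f(\theta)$, is at least
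$$Z_{ij}=\begin{cases}Z_j\,g(d_j,t,s_{ij})\,\dfrac{\omega_{m-1}(p_j)}{\omega_m(p_j)},&j\text{ active},\\[6pt] Z_j,&j\text{ inactive}.\end{cases}$$
For active $j$, the number $\omega_m(p_j)$ is bounded below, so the ratio is $1+O(m^{-2})$. It suffices to find a pivot with
$$\sum_{j\ne i}Z_{ij}\ge(m-1)h.\tag{9}$$

### C.2 Some active constraint has $d_i\le-3$

Pivot on this constraint with the random jump $\tau$. Every value of $\tau$ is at least $d_i$. By (5), the left side of (9) has expectation at least $m-1-C$.

By (8) and Lemma 6(a), we have $\mathbb E[(k-1)(1-h)]\ge\frac12$. The right side of (9) therefore has expectation at most $m-1-1/(2\alpha)$. For small $\alpha_0$, some value of $\tau$ satisfies (9).

### C.3 Every active constraint has $d_i>-3$

**Reduction to pairs.** For active $i$, use the jump $t(d_i)$, and let $h_i$ be the resulting value of $h$. Define
$$E_{ij}=\frac{z_i}{t(d_i)}\left[Z_{ij}-Z_j+1-h_i+\frac{1-Z_i}{m-1}\right].$$
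Set $E_{ij}=0$ for inactive $i$. Summed over $j\ne i$, the bracket equals
$$\sum_{j\ne i}Z_{ij}-(m-1)h_i-\Big(\sum_jZ_j-m\Big).$$
Hence (9) holds for some active $i$ as soon as $\sum_{i\ne j}E_{ij}\ge0$. Put
$$P_{ij}=z_iz_js_{ij}+\frac{z_i^2+z_j^2}{2(m-1)},\qquad\text{so that}\qquad\sum_{i\ne j}P_{ij}=\Big\|\sum_iz_iu_i\Big\|^2\ge0.$$
We will find $\sigma=\beta+O(1/m)$ and $\kappa=1+O(\alpha)$, depending only on $m$ and $k$, such that every pair satisfies
$$G:=(k-1)\left[\frac{E_{ij}+E_{ji}}2-\sigma P_{ij}\right]-\kappa\,\frac{Z_i+Z_j-2}2\ \ge\ 0.\tag{10}$$
Since $\sigma$ and $\kappa$ are positive, summing (10) over $i\ne j$ will prove the lemma.

For any $\sigma$ and $\kappa$ of this form, (4) and (8) give
$$G=(k-1)z_iz_j\,\Gamma(d_i,d_j,s_{ij})+\frac{J_i+J_j}2+O(\alpha).\tag{11}$$
Here the first term is zero unless both constraints are active. For active $i$, we set $J_i=J(d_i,p_i,r)$. Lemma 6(b) applies to it, since the number $z$ in that lemma is at least $e^{-5}-O(1/m)$. For inactive $i$, we set $J_i=1-Z_i\ge\frac12$.

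Regard $G$ as a function of $(d_i,p_i,d_j,p_j,r,s)$, where $s=s_{ij}$. Near $(1,1,1,1,1,0)$ it is smooth, and the error in (11) is $O(\alpha)$ together with its first two derivatives.

**The simplex is a critical point.** Let
$$\nu=\sqrt{\tfrac m{m-1}},\qquad\nu'=\sqrt{\tfrac{m-1}{m-2}},\qquad a=\theta(m,k,1)=\frac{\nu(m-k)}m,\qquad s_0=-\frac1{m-1}.$$
The *simplex point* is $d_i=d_j=a$, $p_i=p_j=r=1$, $s=s_0$. There $z_i=z_j=1$. Choose
$$\sigma=\frac{\partial_sg(a,a,s_0)}a=\beta+O(1/m).$$
This makes $\partial_sG$ vanish at the simplex point.

Now fix $s=s_0$, and let the two constraints have the same parameters $(d,p)$. Write $z$ for their common value of $z_i$. Then $P_{ij}$ vanishes identically, $D(d,d,s_0)=\nu\nu'd$, and
$$E_{ij}=E_{ji}=\frac zd\left[h(e^{\beta Y}-1)+\frac m{m-1}(1-z)\right],\qquad Y=\frac{\log\omega_{m-1}(p)}\beta+\theta'-\nu\nu'd.\tag{12}$$
At the simplex point,
$$B-a^2=\frac{(k-1)(m-k)}{m-1}=B(m-1,k-1,1).$$
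Thus $r'=1$ and $\theta'=\nu\nu'a$. It follows that $Y=0$ and $G=0$.

Use dots for first variations at this point. Differentiating the definitions gives
$$\frac{\dot z}\beta=\frac{\nu\dot p}2-\dot d+a\dot r,\qquad\dot r'=\frac{B\dot r-a\dot d}{B-a^2}+\frac{\dot p}2\Big(\frac1{k-1}-\frac1{m-k}\Big),$$
$$\frac{\dot\theta'}{\nu'}=\frac{\dot p+(m-k)\dot r'}{m-1}=\frac{B\dot r-a\dot d+\dot p/2}{k-1}.$$
Using $B=ka/\nu$ and $\nu(k-1)+a=k/\nu$, we obtain
$$\dot Y=\nu'\Big(\frac{\dot p}2-\nu\dot d\Big)+\dot\theta'=\frac{k\nu'}{(k-1)\nu}\cdot\frac{\dot z}\beta.$$
By (12), we therefore have $(k-1)\dot E_{ij}=\kappa\dot z$, where
$$\kappa=\frac1a\left[\frac{hk\nu'}\nu-\frac{(k-1)m}{m-1}\right]=1+O(\alpha).$$
The last equality holds because $h=1+O(1/m)$ at the simplex point.

With this choice of $\kappa$, the derivative of $G$ vanishes along every variation of $(d,p,r)$. Since $G$ is symmetric in the two constraints, its whole gradient vanishes at the simplex point.

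**Near the simplex point.** Let $\mathcal N$ be the box in which $d_i,p_i,d_j,p_j,r$ are all within $\delta$ of $1$ and $(k-1)s^2\le\delta$. Use $\tilde s=\sqrt{k-1}\,s$ as the sixth coordinate. We bound the Hessians of the three terms in (11) on $\mathcal N$, for small $\delta$.

- The first term is $\tilde s^2$ times a smooth function that is at least $\frac14$ and has bounded derivatives. Its Hessian is $O(\sqrt\delta)$ plus a matrix whose only nonzero entry is at position $(\tilde s,\tilde s)$ and is at least $\frac12$.
- We have $J(1,1,1)=0$, so Lemma 6(b) shows that the Hessian of $J$ at this point is at least $cI$. The third derivatives of $J$ are bounded uniformly in $k$. Hence the Hessian of $(J_i+J_j)/2$ in the first five coordinates is at least $cI$ throughout $\mathcal N$.
- The error term has Hessian $O(\alpha)$.

Choosing $\delta$ small and then $\alpha_0$ small makes $G$ convex on $\mathcal N$, and places the simplex point inside $\mathcal N$. Since $G$ and its gradient vanish there, $G\ge0$ on $\mathcal N$.

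**Away from the simplex point.** The first two terms of (11) are always nonnegative. Recall that $|r-1|\le\delta$. Outside $\mathcal N$, one of the following holds.

- One constraint is inactive, and its value of $J_i$ is at least $\frac12$.
- Both are active, and some distance or weight differs from $1$ by more than $\delta$. Then $J_i+J_j\ge c\delta^2$.
- Both are active and $(k-1)s^2>\delta$. Then the first term is at least $c\delta$, by (4).

In each case $G\ge c\delta^2-O(\alpha)$, which is positive for small $\alpha_0$. This proves (10), and with it Lemma 2. ∎

## D Finishing When the Budget Has Slack

**Lemma 7.** *For every $\eta>0$ there is a $K$ with the following property. Given an integer $\ell\ge1$ and at least $K\ell$ constraints with distances at most $t$, where $t>0$, one can find in polynomial time a vector $v$ that satisfies $\ell$ of them and has $\|v\|^2\le(1+\eta)t^2\ell$.*

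*Proof.* Rescale so that $t=1$. Within this proof only, increase $\beta$ until $t_1^2\le1+\eta$. Use the potential $\Phi=\sum_j(f(d_j)-\frac12)_+$, which is initially at least $K\ell/2$. Before each pivot, discard the constraints with $f(d_j)\le\frac12$. The others have $d_j\le t_1$.

If some $d_i\le-3$, pivot on $i$ with the better of the jumps $\pm t_1$. By Lemma 5, averaging over the two signs does not decrease any $f(d_j)$.

Otherwise, let $w=\sum_jf(d_j)u_j$. Since $\sum_if(d_i)\langle u_i,w\rangle=\|w\|^2$, some $i$ has $\langle u_i,w\rangle\ge0$. Pivot on it with jump $t_1$. Parts (b) and (c) of Lemma 5 give $g(d_j,t_1,s_{ij})\ge1+\beta t_1s_{ij}$ for every $j\neq i$. Moreover, $\sum_{j\ne i}f(d_j)s_{ij}\ge-f(d_i)$.

In both cases $\Phi$ falls by at most $(1+2\beta)e^{7\beta}$. For large $K$, we can therefore make $\ell$ pivots, each of cost $t_1^2$. ∎

*Proof of Lemma 3.* We first show that, for $r\ne1$,
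$$\omega_\infty(p)f(d)\ge f(r)\quad\Longrightarrow\quad d_+^2<e^{2(r-1)}\min\{p,2\}.\tag{13}$$
The hypothesis forces $p\ge1-2/\beta$, so this is clear if $d\le0$. For $d>0$,
$$d^2\le e^{2(d-1)}\le e^{2(r-1)}\omega_\infty(p)^{2/\beta}\le e^{2(r-1)}\min\{p,2\}.$$
The last step is Bernoulli's inequality for $p<2$. For $p\ge2$, it follows from $(1+2\beta)^{2/\beta}<2$. Equality throughout would force $d=p=r=1$, which proves (13).

The set of $r\in[\frac12,\bar r]$ with $|r-1|\ge\delta$ is compact. So are the range $d\in[0,t_1]$ and the closures of the two ranges of $p$. Hence (13) holds uniformly and survives small perturbations. That is, there is an $\eta\in(0,1/\beta)$ such that, for all large $m$,
$$F_m(d,p)\ge f(r+\eta)\quad\Longrightarrow\quad d_+^2\le(1-\eta)e^{2(r-1)}\min\{p,2\}.$$
Here we used that such a constraint is active, because $f(r+\eta)>e^{-4}$.

The function $F_m$ is bounded and has average at least $f(r)$. Thus at least $cm$ constraints satisfy $F_m\ge f(r+\eta)$. Sort them into boundedly many small cells according to $(d_+,p)$. One cell contains at least $cm$ constraints with $d_j\le t$ and $p_j\ge p_0$, where
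$$t>0,\qquad\tfrac12\le p_0\le2,\qquad t^2\le(1-\eta/2)e^{2(r-1)}p_0.$$
For unit weights we take $p_0=1$.

For small $\alpha_0$, Lemma 7 applies to this cell with parameter $\eta/4$ and $\ell=\lfloor k/p_0\rfloor$. The resulting vector has
$$\|v\|^2\le(1-\eta/4)e^{2(r-1)}k\le B.$$
It collects weight at least $\ell p_0>k-2$. For unit weights and integer $k$, it satisfies $k$ constraints. ∎

## E The Last Two Constraints

*Proof of Lemma 4.* Put $R^2=2\theta^2(m-1)/(m-2)$. Since $r^2\le e^{2(r-1)}$, we have $R^2\le B$. For active $j$, let
$$\phi_j=\arccos\big((d_j)_+/R\big),\qquad b_j=\cot\phi_j\ge0.$$
When $d_j=\theta$, the value of $b_j$ is $b_*=\sqrt{1-2/m}$.

Suppose that no vector of norm $R$ satisfies two constraints. The caps with centers $u_j$ and angular radii $\phi_j$ are then disjoint. For distinct active $i$ and $j$, this gives
$$s_{ij}<\cos(\phi_i+\phi_j)=\sin\phi_i\sin\phi_j\,(b_ib_j-1).$$
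Take any positive numbers $w_j$ on the active constraints, and set $w_j=0$ elsewhere. Expanding $\|\sum_jw_ju_j/\sin\phi_j\|^2\ge0$ yields
$$0<\bar b^{\,2}-1+\frac{2\sum_jw_j^2}{(\sum_jw_j)^2},\qquad\text{where }\bar b=\frac{\sum_jw_jb_j}{\sum_jw_j}.\tag{14}$$

With $Z_j$ as in Appendix C, choose
$$w_j=\frac{Z_j(Z_j-1)}{b_*-b_j}$$
for active $j$, using the limiting value $w_*$ when $Z_j=1$. The number $b_j$ is a bounded nonincreasing function of $Z_j$. Near $Z_j=1$ this function is smooth, with derivative bounded away from zero. Hence the $w_j$ on active constraints lie between two positive constants, and $\sum_jw_j=\Theta(m)$. Also $|w_j-w_*|\le C|Z_j-1|$ for every $j$, including the inactive ones.

Let $W=\frac1m\sum_j(Z_j-1)^2$. Inactive constraints have $Z_j<1$, and $\sum_jZ_j\ge m$. Therefore
$$\sum_jw_j(b_*-b_j)\ge\sum_jZ_j(Z_j-1)\ge mW.$$
It follows that $0\le\bar b\le b_*-cW$, and so $\bar b^{\,2}\le1-2/m-cW$. On the other hand,
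$$\frac{\sum_jw_j^2}{(\sum_jw_j)^2}\le\frac1m+\frac{\sum_j(w_j-w_*)^2}{(\sum_jw_j)^2}\le\frac{1+CW}m.$$
The right side of (14) is thus at most $(-c+C/m)W$. Since $m\ge2/\alpha_0$, this is nonpositive for small $\alpha_0$, a contradiction. ∎
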